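# Kaleidoscope Matrices at Any Depth: A Tighter Representation For Structured Linear Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaleidoscope matrices (K-matrices) are products of butterfly matrices, introduced by Dao et al. as one learnable family covering many kinds of structured linear maps. Their main theorem converts a linear circuit with $s$ gates and depth $d$ into a K-matrix with $O(ds\log s)$ parameters, which is $O(s^2\log s)$ when the depth is unrestricted. We improve the parameter count and runtime to
$$O\Big(\min\Big\{\frac{ds\log s}{\log 2d},\ s^{3/2}\Big\}\Big).$$
The representation remains exact, in the same hierarchy and with the same order of expansion. We also prove lower bounds for conversions that never cancel terms, a class that includes the original one. Within this class, the first bound is optimal up to a constant factor for all $d\le s^{1/2-\varepsilon}$, and the exponent $3/2$ is optimal.

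## 1 Introduction

Fast linear maps, such as convolutions, Fourier transforms and sparse matrices, save time and memory throughout machine learning. Each has its own representation, so a model designer usually commits to one in advance. Dao et al. (2020) proposed kaleidoscope matrices to avoid this choice. A K-matrix has a fixed sparsity pattern and can be trained by gradient descent, yet it can simulate any linear arithmetic circuit.

The value of such a family depends on the cost of the simulation. Dao et al. simulate a circuit one layer at a time, spending $O(s\log s)$ parameters on each of its $d$ layers. Later expressiveness results for Monarch matrices and gated convolutions rest on this bound (Dao et al., 2022; Arora et al., 2023), and we know of no improvement to it. It leaves three questions. (i) Does every layer need its own butterflies? (ii) What can be said about *deep* circuits? For $d\approx s$ the bound is worse than storing a dense matrix, even when the circuit has linear size. (iii) How much of the dependence on depth is necessary?

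We address each in turn. (i) A constant number of butterflies can simulate about $\log d$ layers on average. The bound therefore improves whenever $d\to\infty$, including at the polylogarithmic depths of common transforms. (ii) Every circuit with $s$ gates has a K-representation with $O(s^{3/2})$ parameters, whatever its depth. These two bounds form our main theorem (Section 2.3). (iii) In Section 3 we show that conversions without cancellation cannot improve the first bound for $d\le s^{1/2-\varepsilon}$, nor the exponent of the second.

## 2 A tighter parameterization of all structured matrices

We recall linear circuits and the kaleidoscope hierarchy, then state the main theorem and outline its proof. Logarithms have base 2. We assume that $n\ge2$ is a power of 2, padding with zeros if needed, and write $\mathrm{nnz}$ for the number of nonzero entries.

### 2.1 Background: linear circuits, butterfly matrices

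**Linear circuits.** A linear circuit for $M\in\mathbb F^{n\times n}$ has $n$ input gates in layer $0$, followed by nonempty layers $1,\dots,d$, where $d\ge1$ is its *depth*. Each non-input gate computes $\alpha g+\beta g'$, where $g,g'$ are gates in earlier layers and $\alpha,\beta\in\mathbb F$ are the *wire weights*. On input $v$, each coordinate of $Mv$ is the value of a designated output gate. The *size* $s$ is the number of gates, inputs included.

A gate is *live at layer $j$* if it lies in layer $j$, or if it lies in an earlier layer and either is an output or feeds a layer after $j$. The *space* $W$ is the largest number of gates live at one layer. Thus
$$n\le W\le s\le 2dW .$$

**Butterfly matrices.** Let $N$ be a power of 2, and index coordinates by strings of $\log N$ bits. A *butterfly factor matrix for bit $j$* pairs up the coordinates that differ only in bit $j$, and applies a separate, arbitrary $2\times2$ matrix to each pair. A *butterfly matrix* applies one such factor for each of the bits $0,1,\dots,\log N-1$, in that order. These matrices form the class $\mathcal B$. Their conjugate transposes, which use the reverse order, form $\mathcal B^*$.

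### 2.2 The kaleidoscope hierarchy

**Definition 2.1** (Dao et al., 2020). The class $(\mathcal{BB}^*)^w$ consists of the products of $w$ matrices of the form $B_1B_2^*$ with $B_1,B_2\in\mathcal B$. An $n\times n$ matrix lies in $(\mathcal{BB}^*)^w_e$ if it is the upper-left corner of an $en\times en$ matrix in $(\mathcal{BB}^*)^w$. Here $w$ is the *width* and $e$ the *expansion*.

**Space and speed.** With $N=en$, such a representation has $4wN\log N$ parameters. It multiplies a vector in $O(wN\log N)$ operations.

### 2.3 Circuits of every depth lie lower in the kaleidoscope hierarchy

**Theorem 1.** *Let $\mathbb F$ be an infinite field, such as $\mathbb R$ or $\mathbb C$. Suppose $M\in\mathbb F^{n\times n}$ has a linear circuit of size $s$, depth $d$ and space $W$. Then for every power of two $N\ge64W$ we have $M\in(\mathcal{BB}^*)^w_{N/n}$, where*
$$w=O\left(1+\min\left\{\frac{d}{\log(dN/s)},\ \frac{s}{\sqrt N\,\log N}\right\}\right).$$
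*In particular, with $\delta=\min\{d,\sqrt s\}$,*
$$M\in(\mathcal{BB}^*)^{O(\delta/\log 2\delta)}_{O(s/n)} .$$

Theorem 1 of Dao et al. gives width $O(d)$ at expansion $O(s/n)$. The table compares the resulting parameter counts, omitting constant factors. Its last column is the subject of Section 3.

| Depth | Dao et al. | Theorem 1 | Cancellation-free lower bound |
|---|---|---|---|
| $d=\Theta(\log s)$ | $s\log^2s$ | $s\log^2s/\log\log s$ | $s\log^2s/\log\log s$ |
| $d=s^\alpha$, $0<\alpha<\frac12$ | $ds\log s$ | $ds$ | $ds$ |
| unrestricted | $s^2\log s$ | $s^{3/2}$ | $s^{3/2}/\log^2s$ |

The proof (Appendix B) treats the circuit as a sparse triangular system and solves it one interval of gates at a time. The task is to make the intervals long while keeping the inverse of each diagonal block at constant width.

For the first bound, we cut the layers into pieces of at most $\lceil s/d\rceil$ gates. The inverse for $k$ consecutive pieces has $O(2^ks/d)$ nonzeros, so it fits in constant width until $k\approx\log(dN/s)$.

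For the second, an interval of about $\sqrt N$ gates has an inverse with $O(N)$ entries. This already gives the exponent $3/2$. Two further steps each lengthen the interval by a factor $\sqrt{\log N}$. First, constant width can hold $\Theta(N\log N)$ arbitrary entries if they lie in dense blocks (Appendix C). Second, a block Krylov factorization reduces the dense part of the inverse for $b$ gates from $b^2$ to $O(b^2/\log b)$ entries, using only five factors (Appendix D).

**Other choices of expansion.** Taking $N=\Theta(W)$ gives $O(s\sqrt W)$ parameters. For example, a product of $s\ge n$ Givens rotations has a representation with constant expansion and $O(s\sqrt n)$ parameters. Taking $N=\Theta(s^{1+\varepsilon})$ places every circuit of depth $O(\log s)$ at constant width.

### 2.4 Extensions

**Arbitrary fields and nonnegative weights.** Only the Krylov step uses subtraction or the size of the field.

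**Definition 2.2.** Replace the wire weights of a circuit by distinct commuting indeterminates $z$, so that it computes a matrix $M(z)$. A *cancellation-free K-representation* of the circuit is a K-representation of $M(z)$ whose parameters are polynomials in $z$ with nonnegative real coefficients.

The construction of Dao et al. is cancellation-free. So is ours once the Krylov step is omitted.

**Proposition 2.** *If the second term of the minimum is replaced by $s/\sqrt{N\log N}$, then the width bound of Theorem 1 holds over every field. It is also attained by a cancellation-free representation. In particular, $O(s^{3/2}\sqrt{\log s})$ parameters suffice in both settings.*

**Unstructured matrices.** Dao et al. place an arbitrary $n\times n$ matrix at width $O(n)$. With constant expansion, the dense-block construction gives the optimal order of $n^2$ parameters.

**Proposition 3.** *Every $n\times n$ matrix lies in $(\mathcal{BB}^*)^{O(n/\log n)}_4$.*

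## 3 Lower bounds for cancellation-free representations

One might hope that better routing, or a better choice of precomputed path sums, would remove the depth factor altogether. The next theorem rules this out, for every choice of width and expansion.

**Theorem 4.** *Fix $\varepsilon>0$ and let $s$ be sufficiently large.*

1. *For each integer $1\le d\le s^{1/2-\varepsilon}$, there is a circuit of size $O(s)$ and depth $O(d)$ whose cancellation-free K-representations all have $\Omega_\varepsilon(ds\log s/\log 2d)$ parameters.*
2. *There is a circuit of size $O(s)$ and depth $O(\sqrt s)$ whose cancellation-free K-representations all have $\Omega(s^{3/2}/\log^2s)$ parameters.*

*In both cases $n=\Theta(s)$.*

With Proposition 2, this determines the worst-case cancellation-free cost up to a constant factor for $d\le s^{1/2-\varepsilon}$, and up to logarithmic factors for unrestricted depth.

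The proof is in Appendix E. A narrow representation must cover a long stretch of every circuit path within a few consecutive butterfly factors. Those factors mix only small groups of coordinates. Circuits built from expanders and from depth-robust graphs have paths that no such group can cover.

## 4 Conclusion

We reduced the width needed to represent a linear circuit from $O(d)$ to $O(\delta/\log2\delta)$, where $\delta=\min\{d,\sqrt s\}$. Every matrix with a circuit of near-linear size therefore has a K-representation with about $n^{3/2}$ parameters. Our lower bounds apply only to cancellation-free representations. Whether cancellation can lower the exponent $3/2$ remains open. The constructions use exact arithmetic, and we make no claim about their conditioning or about whether training finds them.

## A Related Work

### A.1 Universal families of structured matrices

The closest work is Dao et al. (2020), whose lemma on sparse matrices we use. Their circuit theorem is transferred to Monarch matrices by Dao et al. (2022, Theorem 5). Arora et al. (2023, Theorem H.19) restate it with the width of the circuit as an extra parameter. Keeping only live gates in the layer-by-layer simulation gives width $O(d)$ at expansion $O(W/n)$, and Theorem 1 contains this refinement. Valiant's universal circuits (1976) have size $O(s\log s)$, but they are deep and do not have the form of a K-matrix of that size.

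### A.2 Triangular systems and Krylov methods

Precomputing inverses of blocks is a standard way to parallelize triangular solves (see Alvarado and Schreiber, 1993). Cutting layers into equal pieces is the scheduling idea of Brent (1974). Collapsing logarithmically many layers appears in Cook and Hoover (1985).

Eberly et al. (2007) factor an inverse through two block Krylov matrices. Appendix D uses their factorization and their projection $U$, together with the Cauchy form of low displacement rank (see Gohberg et al., 1995). We stop at logarithmic Krylov length, so that the Krylov matrices are themselves sparse and the number of factors is constant.

Appendix C uses a decomposition of a complete bipartite graph into cubes, a known type of design (El-Zanati and Vanden Eynden, 1996).

### A.3 Lower bounds for depth reduction

Hesse (2003) showed that adding few shortcut edges cannot always make a directed graph shallow. Bernstein et al. (2026) extend this to shortcuts with new vertices and to monotone circuits. For graphs with $n$ vertices and $m$ edges, they obtain depth $n^{1/56-O(\varepsilon)}$ at size $m^{1+\varepsilon}$. Their model requires only that reachability be preserved, so it is more general than ours. Requiring exact path sums lets us reach the tight exponent.

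Tracking monomials is standard for monotone arithmetic circuits (Jerrum and Snir, 1982). The difficulty of simulating expanders on butterflies is known from network emulation (Koch et al., 1997).

## B Arithmetic Circuits of Any Depth in the $\mathcal{BB}^*$ Hierarchy

This appendix proves Theorem 1 and Proposition 2. Let $\mathcal K_N(w)$ be the set of possibly rectangular matrices, with at most $N$ rows and columns, whose zero-padding to size $N\times N$ lies in $(\mathcal{BB}^*)^w$. Widths add under multiplication. An $n\times n$ matrix in $\mathcal K_N(w)$ lies in $(\mathcal{BB}^*)^w_{N/n}$.

**Lemma B.1** (Dao et al., 2020, Lemma I.1). *A matrix with at most $N$ rows, columns and nonzeros lies in $\mathcal K_N(4)$.*

Their factorization works over any field, and each of its parameters is $0$, $1$ or an entry of the matrix. We need two further results, proved in Appendices C and D.

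**Theorem 5.** *Let $h\ge2$ and $N$ be powers of 2, and let $q=2^{h-1}$. Call a matrix a tile if its nonzeros occupy at most $q$ rows and at most $q$ columns. Suppose $Z$ has at most $N$ rows and columns and is the sum of a matrix $Z_0$ and $t$ tiles, where*
$$\mathrm{nnz}(Z_0)+2tq^2/h\le N .$$
*Then $Z\in\mathcal K_N(9)$, over any field. Each parameter is $0$, $1$, or an entry of $Z_0$ or of a tile.*

**Theorem 6.** *Let $\mathbb F$ be infinite, and let $b=kr$ for positive integers $k,r$. Let $A\in\mathbb F^{b\times b}$ be strictly lower triangular with at most two nonzeros per row. Then*
$$(I-A)^{-1}=K'PCQL',$$
*where:*

- *$K'$ and $L'$ are $b\times b$, with at most $kb2^k$ nonzeros each;*
- *$C$ is $2b\times2b$, with $2kb$ nonzeros;*
- *$P$ and $Q$ are block diagonal, with $k$ blocks of size $r\times2r$ and $2r\times r$ respectively.*

*Proof of Theorem 1.* List the non-input gates layer by layer. Cut the list into consecutive intervals $J_1,\dots,J_p$ of at most $N/4$ gates each, to be chosen below. For $0\le i\le p$, let $R_i$ consist of those gates among the inputs and $J_1,\dots,J_i$ that are outputs or feed a later interval.

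If $J_i$ ends in layer $j$, then each member of $R_i$ lies in layer $j$ or is live at layer $j-1$. Also $|R_0|\le n$. Hence $|R_i|\le2W\le N/32$ for all $i$.

Write $g_S$ for the vector of values of the gates in $S$. The gate equations in $J_i$ read
$$g_{J_i}=A_i\,g_{J_i}+E_i\,g_{R_{i-1}},$$
where $A_i$ is strictly lower triangular and $A_i,E_i$ have at most two nonzeros per row. Since $R_i\subseteq R_{i-1}\cup J_i$, there is a coordinate selection $\Pi_i$ with
$$g_{R_i}=\Pi_i\,T_i\begin{bmatrix}I\\E_i\end{bmatrix}g_{R_{i-1}},\qquad T_i=\begin{bmatrix}I&0\\0&(I-A_i)^{-1}\end{bmatrix}.$$
The matrices on either side of $T_i$ have at most $N/32+N/2$ nonzeros. The maps from the input to $g_{R_0}$ and from $g_{R_p}$ to the output have at most $n$ nonzeros. By Lemma B.1,
$$T_1,\dots,T_p\in\mathcal K_N(c)\quad\Longrightarrow\quad M\in\mathcal K_N\big(p(c+8)+8\big).\tag{1}$$

**First bound.** Put
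$$\lambda=\log(dN/s),\qquad k=\lfloor\lambda\rfloor-4,\qquad m=\lceil s/d\rceil\le2s/d .$$
Since $s\le2dW$, we have $\lambda\ge5$, so $k\ge\max\{1,\lambda/6\}$. Cut each layer into as few pieces of at most $m$ gates as possible. This makes at most $d+s/m\le2d$ pieces. Let each interval consist of $k$ consecutive pieces, with possibly fewer in the last.

No wire joins two gates of the same piece. So from a gate in the $j$-th piece of $J_i$, a backward path inside $J_i$ has at most $j-1$ steps. The corresponding row of $(I-A_i)^{-1}=\sum_{l\ge0} A_i^l$ thus has fewer than $2^j$ nonzeros. Summing over the pieces,
$$|J_i|\le\mathrm{nnz}\big((I-A_i)^{-1}\big)\le m2^{k+1}\le\frac{2s}{d}\,2^{\lambda-3}=\frac N4 .$$
Therefore $T_i\in\mathcal K_N(4)$. As $p\le\lceil2d/k\rceil$, (1) gives width $O(1+d/\lambda)$.

**Second bound.** We may assume that $N$ exceeds any fixed constant. Otherwise the claim is $w=O(s)$, which follows from the first bound. Choose powers of two $h$ and $r$ with
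$$\tfrac18\log N<h\le\tfrac14\log N,\qquad N/32<r^2\le N/8 .$$
Set $q=2^{h-1}$ and $b=hr=\Theta(\sqrt N\log N)$. For large $N$, the number $q\le N^{1/4}$ divides $r$. Moreover $hb2^h=O(N^{3/4}\log^2N)$, so $2hb\le hb2^h\le N/4$.

Take intervals of $b$ gates and apply Theorem 6 to $A_i$ with $k=h$. If the last interval is shorter, pad its matrix $A_p$ with zeros, and afterwards delete the extra rows of $K'$ and columns of $L'$. This gives
$$T_i=(I\oplus K')(I\oplus P)(I\oplus C)(I\oplus Q)(I\oplus L').$$
All five factors have at most $2W+2b\le N$ rows and columns. The first, third and fifth have at most $N$ nonzeros.

Each of the other two is the sum of $t=2hr^2/q^2$ tiles and a matrix with at most $2W$ nonzeros. Theorem 5 applies because
$$2W+2tq^2/h=2W+4r^2\le N .$$
Hence $T_i\in\mathcal K_N(30)$. As $p\le\lceil s/b\rceil$, (1) gives width $O\big(1+s/(\sqrt N\log N)\big)$.

The last assertion of the theorem follows by taking $64s\le N<128s$. ∎

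*Proof of Proposition 2.* The proof of the first bound works over any field. For the second, again let $N$ be large and keep $h$ and $q$ as above. Take intervals of
$$b=q\big\lfloor\sqrt{Nh}/(2q)\big\rfloor=\Theta\big(\sqrt{N\log N}\big)$$
gates. Then $(I-A_i)^{-1}$ is a sum of at most $b^2/q^2$ tiles, and $2W+2b^2/h\le N$. Theorem 5 gives $T_i\in\mathcal K_N(9)$, and (1) applies.

Now run both constructions over the field $\mathbb R(z)$. Every parameter is $0$, $1$, or an entry of $E_i$ or of $\sum_lA_i^l$. These are polynomials with nonnegative coefficients. ∎

## C Dense Blocks in the $\mathcal{BB}^*$ Hierarchy

Lemma B.1 stores $N$ entries in $\Theta(N\log N)$ parameters. For dense blocks we do better by storing entries in $h$ different factors of a single butterfly.

*Proof of Theorem 5.* Call a string in $\mathbb F_2^h$ *even* or *odd* according to its weight. There are $q$ of each. Identify the $h$ bit positions with the elements of $\mathbb F_2^{\log h}$, and put $\sigma(a)=\sum_{j:a_j=1}j$. Let $\mathcal H$ be the set of even strings $c$ with $\sigma(c)=0$, the extended Hamming code. Every odd string $a$ has exactly one expression
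$$a=c+e_j\qquad\text{with }c\in\mathcal H,\tag{2}$$
namely the one with $j=\sigma(a)$. In particular $|\mathcal H|=q/h$.

Consider one tile $Y$. Index its columns by even strings and its rows by odd strings, treating missing ones as zero. Let $v$ be the corresponding part of the input.

For each $c\in\mathcal H$, reserve a block of $2^h$ consecutive coordinates starting at a multiple of $2^h$. Name them $(c,a)$ by their lowest $h$ bits $a$. This uses $2q^2/h$ coordinates. We compute $Yv$ in three steps.

1. Load $v_{a+c}$ into $(c,a)$ if $a$ is even, and $0$ if $a$ is odd.
2. For $j=0,\dots,h-1$, and for all $c$ and all odd $a$, add $Y[a,\,a+e_j+c]$ times coordinate $(c,a+e_j)$ to coordinate $(c,a)$.
3. For each odd $a$, add the coordinates $(c,a)$, $c\in\mathcal H$, into output row $a$.

Step 2 never changes the even coordinates. Row $a$ therefore receives
$$\sum_{c\in\mathcal H}\sum_{j}Y[a,\,a+e_j+c]\;v_{a+e_j+c}.$$
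By (2), the index $a+e_j+c$ runs over each even string once, so this sum is $(Yv)_a$.

Process all tiles simultaneously on disjoint blocks. After these blocks, reserve one coordinate for each nonzero $Z_0[i,l]$. Step 1 loads it with $Z_0[i,l]$ times input $l$, step 2 leaves it unchanged, and step 3 adds it to output $i$. By hypothesis, $N$ coordinates suffice.

The matrix of step 1 has at most one nonzero per row, and that of step 3 has at most one per column. Both lie in $\mathcal K_N(4)$. Round $j$ of step 2 is a butterfly factor matrix for bit $j$. Taking identity factors for the remaining bits, step 2 lies in $\mathcal B\subseteq\mathcal{BB}^*$. The total width is $9$. ∎

*Proof of Proposition 3.* Let $N=4n$. If $M=\sum_iM_i$, then
$$M=\begin{bmatrix}0&I\end{bmatrix}\left(\prod_i\begin{bmatrix}I&0\\M_i&I\end{bmatrix}\right)\begin{bmatrix}I\\0\end{bmatrix}.$$
For bounded $n$, let each $M_i$ contain one row of $M$ and use Lemma B.1.

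For large $n$, choose a power of two $h$ with $\frac14\log n<h\le\frac12\log n$, and let $q=2^{h-1}$. Cut $M$ into $n^2/q^2$ tiles, and group these into $n/h$ matrices $M_i$ of $t=nh/q^2$ tiles each. Since $2n+2tq^2/h=N$, Theorem 5 places each middle factor in $\mathcal K_N(9)$. The total width is $9n/h+8$. ∎

## D Inverses of Sparse Triangular Matrices

*Proof of Theorem 6.* Choose distinct nonzero $x_1,\dots,x_k,y_1,\dots,y_k\in\mathbb F$. Define
$$X=\mathrm{diag}(x_i)\otimes I_r,\qquad Y=\mathrm{diag}(y_i)\otimes I_r,\qquad U=\mathbf 1_k\otimes I_r\in\mathbb F^{b\times r}.$$
Let $\varphi(t)=\prod_i(t-x_i)$ and $\psi(t)=\prod_i(t-y_i)$. Put $\varphi_i=\varphi/(t-x_i)$ and $\psi_i=\psi/(t-y_i)$. Each of the families $(\varphi_i)$ and $(\psi_i)$ is a basis of the polynomials of degree below $k$. For a $b\times b$ matrix $B$, set
$$K(B)=\begin{bmatrix}\varphi_1(B)U&\cdots&\varphi_k(B)U\end{bmatrix},\qquad L(B)=\begin{bmatrix}U^T\psi_1(B)\\ \vdots\\U^T\psi_k(B)\end{bmatrix}.$$

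**Step 1: Making $K$ and $L$ invertible.** Let $A_\tau$ be the strictly lower triangular matrix with entries $\tau^{i-j}A[i,j]$ for $i>j$, and let $B_\tau=X(I-A_\tau)$. The entries of $B_\tau$ are polynomials in $\tau$, and $B_0=X$. We have
$$K(X)=[\varphi_j(x_i)]_{i,j}\otimes I_r,\qquad L(X)=[\psi_i(x_j)]_{i,j}\otimes I_r .$$
Both are invertible, because each $k\times k$ matrix evaluates a basis at $k$ distinct points. So $\det K(B_\tau)\det L(B_\tau)$ is a nonzero polynomial in $\tau$.

Fix $\tau\ne0$ at which it does not vanish, and write $B,K,L$ for the resulting matrices. With $\Lambda=\mathrm{diag}(\tau,\dots,\tau^b)$ we have $A_\tau=\Lambda A\Lambda^{-1}$. Hence
$$(I-A)^{-1}=\Lambda^{-1}B^{-1}X\Lambda .\tag{3}$$

**Step 2: Factoring $B^{-1}$.** Since $(B-x_iI)\varphi_i(B)=\varphi(B)$, and likewise for $\psi$,
$$BK-KX=\varphi(B)UU^T=:F_1,\qquad LB-YL=UU^T\psi(B)=:F_2 .$$
Both $F_1$ and $F_2$ have rank at most $r$. Put $H=K^{-1}B^{-1}L^{-1}$, so that $KHL=B^{-1}$. Then
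$$K(XH-HY)L=(BK-F_1)HL-KH(LB-F_2)=KHF_2-F_1HL .$$
Thus $XH-HY$ has rank at most $2r$. Write it as the product of a $b\times2r$ matrix with block rows $P_i\in\mathbb F^{r\times2r}$ and a $2r\times b$ matrix with block columns $Q_j\in\mathbb F^{2r\times r}$. Comparing $r\times r$ blocks gives $(x_i-y_j)H_{ij}=P_iQ_j$. Therefore $H=PCQ$, where
$$P=\mathrm{diag}(P_1,\dots,P_k),\qquad C=\Big[\frac1{x_i-y_j}\Big]_{i,j}\otimes I_{2r},\qquad Q=\mathrm{diag}(Q_1,\dots,Q_k).$$
By (3), the required factorization holds with $K'=\Lambda^{-1}K$ and $L'=LX\Lambda$.

**Step 3: Counting nonzeros.** The matrix $C$ has $2rk^2=2kb$ nonzeros. Each row of $B$ has at most two nonzeros off the diagonal. Each row of a polynomial in $B$ of degree below $k$ therefore has at most $1+2+\dots+2^{k-1}<2^k$ nonzeros.

Multiplying by $U$ on the right, or by $U^T$ on the left, only adds columns or rows in disjoint groups. This cannot increase the number of nonzeros. So $K$ and $L$ have at most $kb2^k$ nonzeros each, and diagonal scaling preserves this. ∎

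## E Cancellation-Free Lower Bounds

This appendix proves Theorem 4. We first relate paths in the circuit to small parts of its representation. We then treat shallow and deep circuits separately.

### E.1 Path matrices and cells

Let $G=(V,E)$ be a directed acyclic multigraph on $n$ vertices, with a fixed topological order. We add isolated vertices if needed to make $n$ a power of 2. Give each edge $e$ an indeterminate $z_e$, and define
$$Z[v,u]=\sum_{\text{paths }\pi\text{ from }u\text{ to }v}\ \prod_{e\in\pi}z_e ,$$
including the empty path when $u=v$. The recurrence $g_v=x_v+\sum_{e:u\to v}z_eg_u$ computes $g=Zx$. Evaluating each sum by a balanced binary tree gives a circuit with $n+|E|$ gates. A cancellation-free representation of this circuit gives one of $Z$, by setting all other wire weights to $1$.

Fix such a representation of $Z$, with width $w$ and dimension $N\ge n$. It has $D=2w\log N$ factors and $2ND$ parameters. View it as a network with $D+1$ levels of $N$ nodes, whose arcs are labelled by the nonzero entries of the factors. Discard the nodes that lie on no route from an input to an output.

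For an integer $1\le f\le\log N$, cut the factors into $p=\lceil D/f\rceil$ *windows* of at most $f$ consecutive factors. Within a window, group together the coordinates that agree on all bits the window does not use. No arc of the window joins different groups.

A *cell* is a window together with one of its groups. Its *size* is the number of coordinates in the group. Its *entrances* and *exits* are its remaining nodes at the first and last levels of the window. Every cell has size at most $2^f$, and the sizes sum to $pN$.

**Lemma E.1.** *Each node $a$ can be assigned a vector $\beta(a)\in\mathbb Z^V$, supported on the vertices of a single path of $G$, so that the following holds. For every path $\pi$ of $G$ with $l\ge1$ edges, some cell has an entrance $a$ and an exit $a'$ such that the first and last vertices in the support of $\beta(a')-\beta(a)$ lie on $\pi$, at least $l/p$ edges apart.*

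*Proof.* Identify vertices with unit vectors in $\mathbb Z^V$. For an edge $e$ from $x$ to $y$, put $\partial z_e=y-x$. Extend $\partial$ to monomials by $\partial(\mu\mu')=\partial\mu+\partial\mu'$.

Take a route from an input $u$ to $a$, and a monomial $\mu$ in the product of its labels. Take also a route from $a$ to an output $v$, with a monomial $\mu'$. As no coefficient is negative, $\mu\mu'$ occurs in $Z[v,u]$. It is thus the monomial of a path from $u$ to $v$, and
$$u+\partial\mu=v-\partial\mu' .$$
Holding the second route and $\mu'$ fixed shows that the left side depends only on $a$. Call it $\beta(a)$. Its support lies on the path just found.

The monomial of $\pi$ arises along some route through the network. It therefore factors as $\mu_1\cdots\mu_p$, with one factor from each window. Some $\mu_i$ contains at least $l/p$ edges of $\pi$.

Let $a$ and $a'$ be the nodes where the route enters and leaves window $i$. They belong to one cell, and $\beta(a')-\beta(a)=\partial\mu_i$. The first vertex in the support of $\partial\mu_i$ is the tail of the first edge of $\mu_i$. The last is the head of its last edge. All edges of $\mu_i$ lie between these two vertices on $\pi$. ∎

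### E.2 Shallow circuits

We use the following standard expanders. There is a constant $\Delta$ such that, for every perfect square $m$, some $\Delta$-regular multigraph on $m$ vertices has all nontrivial eigenvalues of its random-walk matrix in $[-\frac12,\frac12]$. A fixed power of the Margulis–Gabber–Galil graph has this property (Hoory et al., 2006, Section 8).

Splitting indicator vectors into their constant and orthogonal parts gives the usual mixing bound. A walk with a uniform start lies in a set $S$ at a given time, and in a set $S'$ exactly $j$ steps later, with probability at most
$$\frac{|S||S'|}{m^2}+2^{-j}\,\frac{\sqrt{|S||S'|}}{m}.\tag{4}$$

*Proof of Theorem 4(1) for $d\le s^{1/10}$.* Choose a perfect square $m=\Theta(s/d)$. Let $G$ have $d+1$ layers of $m$ vertices, with consecutive layers joined as in the expander. Then $n=\Theta(s)$, and the circuit has size $O(s)$ and depth $O(d)$.

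If $wN>md^2$, there are $4wN\log N=\Omega(ds\log s)$ parameters and we are done. So assume $wN\le md^2$, which gives $N\le m^2$ for large $s$. Take $f=\lfloor\frac14\log N\rfloor$. Then every cell has size at most $\sqrt m$. Also $p\le16w$, and so $pN\le16md^2$.

For a cell of size $c$, let $S$ be the union of the supports of $\beta(a)$ over its entrances and exits. A path meets each layer of $G$ at most once, so $S$ has at most $2c$ vertices in each layer.

Let $\pi$ be a random walk through all the layers, with a uniform start. There are at most $d^2$ pairs of layers. By (4), the probability that $\pi$ visits $S$ in two layers at least $d/p$ apart is at most
$$d^2\cdot\frac{2c}{m}\Big(\frac2{\sqrt m}+2^{-d/p}\Big).$$
By Lemma E.1, this event always occurs for some cell. Summing over the cells gives
$$1\le32d^4\Big(\frac2{\sqrt m}+2^{-d/p}\Big).$$
Since $d^4/\sqrt m=O(s^{-1/20})$, the first term contributes at most $\frac12$ for large $s$. Hence $d/p\le\log(64d^4)$, and $w\ge p/16=\Omega(d/\log2d)$. The number of parameters is at least $4wn\log n=\Omega(ds\log s/\log2d)$. ∎

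### E.3 Deep circuits

We use the depth-robust graphs of Erdős, Graham and Szemerédi (1975). There is a constant $\gamma>0$ such that, for all large $\ell$, some directed acyclic graph $\Gamma$ with $\ell$ vertices and $O(\ell\log\ell)$ edges has this property: after deleting any set of at most $\gamma\ell$ vertices, a path with at least $\gamma\ell$ edges remains. By adding forward edges, we may assume that $\Gamma$ has $\Theta(\ell\log\ell)$ edges.

Let $m\ge\ell$ be a power of 2. To form $G$, replace each vertex $i$ of $\Gamma$ by a set $V_i$ of $m$ vertices. Replace each edge $(i,j)$ by its own butterfly graph from $V_i$ to $V_j$. This graph has levels $0,\dots,\log m$, each a copy of $\{0,1\}^{\log m}$, and the edges leaving level $t$ either keep or flip bit $t$.

Then $G$ has $n=\Theta(m\ell\log\ell\log m)$ vertices and $O(n)$ edges. In-degrees are at most $2\ell$ in the sets $V_i$ and at most $2$ elsewhere, so the circuit has depth $O(\ell\log m)$.

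**Lemma E.2.** *If $m^2\ge2n$, then every cancellation-free representation of the path matrix of $G$ has $\Omega\big(n\ell\log(m^2/n)\big)$ parameters.*

*Proof.* Take $f=\lfloor\log(m^2/n)\rfloor$, so that $1\le f\le\log m\le\log N$. There are $2ND\ge pNf$ parameters, so it suffices to prove $pN\ge\gamma n\ell/2$. Suppose that $pN<\gamma n\ell/2$. Since $N\ge n$, this gives $p<\gamma\ell/2$.

For each entrance $a$ and exit $a'$ of a common cell with $\beta(a)\ne\beta(a')$, record the first and last vertices in the support of $\beta(a')-\beta(a)$. The set $\Sigma$ of recorded pairs satisfies
$$|\Sigma|\le pN2^f\le\gamma\ell m^2 .$$

Say that a vertex of $V_i$ has *owner* $i$, and that an interior vertex of the butterfly for $(i,j)$ has owners $i$ and $j$. Call a pair in $\Sigma$ *far* if its two vertices have no common owner.

Choose $v_i\in V_i$ uniformly and independently. Let $G'$ consist of these vertices and, for each edge $(i,j)$ of $\Gamma$, the unique butterfly path from $v_i$ to $v_j$. At level $t$, that path uses the first $t$ bits of $v_j$ and the remaining bits of $v_i$. So each vertex with an owner lies in $G'$ with probability $1/m$, and this event depends only on the choices at its owners.

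A far pair therefore lies in $G'$ with probability $1/m^2$. Fix an outcome in which $G'$ contains at most $|\Sigma|/m^2\le\gamma\ell$ far pairs. For each of them, delete from $\Gamma$ one owner of one of its vertices.

A path with at least $\gamma\ell$ edges survives in $\Gamma$. It lifts to a path $\pi$ in $G'$ with at least $\gamma\ell\log m$ edges. All owners of vertices of $\pi$ survive, so $\pi$ contains no far pair.

Two vertices of $\pi$ with a common owner $i$ are each within $\log m$ edges of $v_i$. Every pair of $\Sigma$ on $\pi$ is thus at most $2\log m$ edges apart. But Lemma E.1 supplies one that is at least $\gamma\ell\log m/p>2\log m$ edges apart, a contradiction. ∎

*Proof of the remaining cases of Theorem 4.* Suppose $s^{1/10}<d\le\sqrt s/\log s$. Put $\ell=\lceil d/\log s\rceil$, and let $m$ be the least power of 2 that is at least $s/(d\log s)$. For large $s$ we have $m\ge\ell$, and both $\log\ell$ and $\log m$ are $\Theta(\log s)$. So $n=\Theta(s)$, the circuit has size $O(s)$ and depth $O(d)$, and
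$$\frac{m^2}{n}=\Theta\Big(\frac{s}{d^2\log^2s}\Big),$$
with absolute implied constants.

If $d\le s^{1/2-\varepsilon}$, then $\log(m^2/n)=\Omega(\varepsilon\log s)$, and Lemma E.2 gives $\Omega(\varepsilon ds)$ parameters. Since $\log s/\log2d\le10$ in this range, part 1 follows.

For part 2, take $d=\lfloor c_0\sqrt s/\log s\rfloor$, where the constant $c_0>0$ is small enough that $m^2\ge2n$. Lemma E.2 then gives $\Omega(n\ell)=\Omega(s^{3/2}/\log^2s)$ parameters. ∎
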